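# BASIS IDENTIFICATION FOR THE $P_0$-LCP IS AS HARD AS THE $P$-LCP, EVEN WHEN THE SOLUTION SET IS A KNOWN POLYTOPE

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hybrid algorithm of Huang, Zhang and Han for the $P_0$ linear complementarity problem ($P_0$-LCP) terminates through a non-smooth Newton step, and a terminating step always yields a feasible complementary basis. We determine the complexity of finding such a basis, for rational data, when an exact solution is given and their nonsingularity assumption is dropped. For bounded solution sets, the task is polynomially equivalent to solving an arbitrary $P$-matrix LCP. This remains true when the solution set is an explicitly known polytope, and also when it is an arc. For unbounded solution sets, deciding whether a feasible basis exists is NP-complete. In contrast, the task is known to be strongly polynomial for sufficient matrices.

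*Mathematics subject classification:* 90C33, 68Q25.

*Key words:* $P_0$ linear complementarity problem, Finite termination, Basis identification, Lower bound.

## 1. Introduction

An iterative method for a linear optimization problem is often completed by a final phase, which turns a good iterate into an exact answer. This phase may be a projection onto a face [16], a non-smooth Newton step [6], or a sequence of pivots leading to a basis [13]. It is usually regarded as the cheap part of the computation.

The problem studied here is the $P_0$-LCP, which asks for $w=(x,y)\in R^n\times R^n$ with

$$x\ge0,\quad y\ge0,\quad x^Ty=0,\quad y=Mx+q, \tag{1.1}$$

where every principal minor of $M$ is nonnegative. Huang, Zhang and Han [9] combine a smoothing Newton method for (1.1) with the non-smooth Newton step of Fischer and Kanzow [6]. They prove finite termination when the solution set $S$ is nonempty and bounded and all generalized Jacobians at solutions are nonsingular [9, Theorem 3.6]. In that case a single linear system finishes the computation once the iterate is near $S$. We ask whether any polynomial-time final phase can reach their stopping test when the nonsingularity assumption is removed.

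Passing this test is equivalent to exhibiting a feasible complementary basis (Lemma 2.1). Hence the question is one of *basis identification*, also called crossover. The closest earlier results are positive. Megiddo [13] computes an optimal basis of a linear program from any primal-dual optimal pair in strongly polynomial time. Berkelaar, Jansen, Roos and Terlaky [1] extend this to LCPs with sufficient matrices. For $P_0$-matrices, deciding solvability is NP-complete [11], but this says nothing about instances in which a solution is supplied. To our knowledge, the complexity of basis identification for this class has not been determined before.

Our benchmark is the $P$-LCP, the problem of solving (1.1) when all principal minors are positive. It contains discounted games [10], and we know of no polynomial algorithm for it; see [5, 12] for recent work. We show that, for bounded $S$, basis identification is polynomially equivalent to the $P$-LCP.

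The main point is that the lower bound holds *when $S$ is a polytope whose inequalities are known*. One can then optimize any linear function over all solutions in polynomial time, and yet every feasible basis reveals the solution of an arbitrary prescribed $P$-LCP. The lower bound also holds when $S$ is an arc. On the other hand, the task is polynomial when $S$ is a polytope of fixed dimension and a relative interior point is given. These bounds concern procedures that deliver a basis. They do not restrict procedures which may return a non-basic solution.

Section 2 relates the Newton step to bases and states the problem. Section 3 proves the equivalence with the $P$-LCP. Section 4 treats arcs and unbounded solution sets, and gives an unconditional exponential bound for polygonal paths of small residual.

We use the following notation. $N=\{1,\dots,n\}$, $e$ is the vector of ones, $e_i$ is the $i$th unit vector, and $t^+=\max\{t,0\}$. Problem (1.1) is written LCP$(M,q)$, and a solution is sometimes identified with its part $x$. It is *strictly complementary* if $x+y>0$. The submatrix of $M$ with rows $J$ and columns $K$ is $M_{JK}$, and the empty determinant is $1$. Complexity statements refer to rational data in binary.

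## 2. Problem Description

The solutions of (1.1) are the zeros of

$$F(w):=\begin{pmatrix}y-Mx-q\\ \min\{x,y\}\end{pmatrix}.$$

The generalized Jacobian $\partial F(w)$ consists of the matrices

$$V_a:=\begin{pmatrix}-M&I\\ D_a&I-D_a\end{pmatrix},\qquad D_a:=\mathrm{diag}(a_1,\dots,a_n),$$

with $a_i=1$ if $x_i<y_i$, $a_i=0$ if $x_i>y_i$, and $a_i\in[0,1]$ otherwise. The matrix $V_a$ is nonsingular exactly when

$$\det\big(D_a+(I-D_a)M\big)=\sum_{B\subseteq N}\ \prod_{i\in B}(1-a_i)\prod_{i\notin B}a_i\ \det M_{BB} \tag{2.1}$$

is nonzero. We say that the Newton step from $w$ is *exact* if the chosen $V_a\in\partial F(w)$ is nonsingular and

$$\hat w:=w-V_a^{-1}F(w)\in S. \tag{2.2}$$

This is the stopping test in Step 2 of [9, Algorithm 2.1].

For $B\subseteq N$, let $E_B$ be the matrix whose $i$th column is $-Me_i$ for $i\in B$ and $e_i$ for $i\notin B$. Nonnegative solutions of $E_Bv=q$ correspond to points of $S$ with $y_i=0$ on $B$ and $x_i=0$ off $B$. Note that $\det E_B=\pm\det M_{BB}$. We call $B$ a *feasible basis* if $E_B$ is nonsingular and $E_B^{-1}q\ge0$. The corresponding point of $S$ is a *basic solution*.

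**Lemma 2.1.** (i) *If a Newton step is exact, then $\hat w$ is basic, and a feasible basis is obtained from $a$ by evaluating at most $n$ determinants.*

(ii) *Every feasible basis gives an exact Newton step from its basic solution.*

(iii) *Let $M$ be a $P_0$-matrix and $w\in S$. Take $V_a\in\partial F(w)$ with $0<a_i<1$ whenever $x_i=y_i$. Then $w$ is basic if and only if $V_a$ is nonsingular.*

*Proof.* Since $\min\{x_i,y_i\}=a_ix_i+(1-a_i)y_i$, the point (2.2) satisfies $a_i\hat x_i+(1-a_i)\hat y_i=0$. Both terms are nonnegative, so

$$a_i\hat x_i=(1-a_i)\hat y_i=0,\qquad i\in N. \tag{2.3}$$

The expression (2.1) is affine in each $a_i$. We can therefore replace the fractional entries of $a$, one at a time, by $0$ or $1$ and keep it nonzero. Let $B$ be the set of zero entries at the end. Then $\det M_{BB}\neq0$, and (2.3) gives $\hat y_i=0$ on $B$ and $\hat x_i=0$ off $B$. This proves (i).

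For (ii), take $a_i=0$ on $B$ and $a_i=1$ off $B$.

In (iii), all terms of (2.1) are nonnegative. The sets $B$ with positive weight are those with $\{i:x_i>0\}\subseteq B\subseteq\{i:y_i=0\}$, and $w$ is basic exactly when one of them has $\det M_{BB}\ne0$. $\square$

We give the final phase the most accurate input possible, namely an exact solution.

**Problem BI.** *(Basis identification)* Given a $P_0$-matrix $M$, a vector $q$ and a point $\bar w\in S$, find a feasible basis.

**Remark 2.1.** (i) Conditions on $M$ and $S$ are promises, as is the $P$-property in the $P$-LCP. Our reductions map instances satisfying one promise to instances satisfying the other.

(ii) Under the assumptions of [9, Theorem 3.6], every solution is basic, and Lemma 2.1 solves Problem BI.

(iii) Call $w\in S$ a *vertex solution* if the columns of $(-M,\ I)$ belonging to its positive entries are linearly independent. Gaussian elimination turns any solution into a vertex solution. The classical approach [1, 13] then completes these columns to a basis.

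Recall that $M$ is *column sufficient* if $x_i(Mx)_i\le0$ for all $i$ implies $x_i(Mx)_i=0$ for all $i$. The next theorem shows where the classical approach ends. Its "if" part is the principle behind the results just cited.

**Theorem 2.2.** *Let $M$ be a $P_0$-matrix. Every vertex solution of LCP$(M,q)$ is basic, for every $q$, if and only if $M$ is column sufficient.*

*Proof.* Let $M$ be column sufficient and let $w$ be a vertex solution. Extend its columns to a maximal independent set containing at most one member of each pair $\{-Me_i,e_i\}$. If pair $i$ is unused, both its members lie in the span of this set. Then some $(x,y)$ with $y=Mx$ has $x_i=1$, $y_i=-1$ and $x_jy_j=0$ for $j\neq i$, which is impossible. Hence all pairs are used and $w$ is basic.

Now suppose that $M$ is not column sufficient. Among the vectors $(x,y)$ with $y=Mx$, all $x_iy_i\le0$ and $K:=\{i:x_iy_i<0\}\neq\emptyset$, choose one with the fewest nonzero entries. The columns belonging to its nonzero entries with index outside $K$ are independent, since a dependence could be used to remove one of those entries.

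Let $\tilde w$ have ones in these positions and zeros elsewhere, and put $q:=\tilde y-M\tilde x$. Then $\tilde w$ is a vertex solution. Choose $V_a\in\partial F(\tilde w)$ with $a_i=|y_i|/(|x_i|+|y_i|)$ on $K$, and $a_i=1/2$ where $x_i=y_i=0$. This matrix annihilates $(x,y)$, so $\tilde w$ is not basic by Lemma 2.1(iii). $\square$

Column sufficiency is equivalent to convexity of the solution set for all $q$ [3]. One might therefore hope that convexity for the given $q$ makes Problem BI easy. We show next that it does not, unless the $P$-LCP is easy.

## 3. Complexity Analysis

Throughout this section we keep the boundedness assumption of [9].

**Assumption 3.1.** *$S$ is nonempty and bounded.*

We use three standard facts [3].

- If $A$ is a $P$-matrix, then LCP$(A,b)$ has a unique solution, which is a continuous piecewise affine function of $b$.
- If $A$ is a $P$-matrix and $v\ne0$, then $v_i(Av)_i>0$ for some $i$.
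- If $M$ is a $P_0$-matrix and $\varepsilon>0$, then $M+\varepsilon I$ is a $P$-matrix.

Multiplying the data by a common denominator does not change the feasible bases, so we may take them to be integers. We also need a rounding lemma of a familiar kind.

**Lemma 3.2.** *Let $E$ be an integer matrix with $k$ rows whose minors are at most $\Lambda\ge1$ in absolute value. Let $f$ be an integer vector and $\|f'-f\|_\infty<1/(k\Lambda)$. If $Ev=f'$ has a nonnegative solution, then so does $Ev=f$.*

*Proof.* By Carathéodory's theorem, $f'$ is a nonnegative combination of independent columns of $E$. Complete them by unit vectors to a nonsingular matrix $\bar E$. The entries of $\bar E^{-1}f$ are integer multiples of $1/|\det\bar E|$. By Cramer's rule, they differ from those of $\bar E^{-1}f'$ by less than $1/|\det\bar E|$. Hence they are nonnegative, and those belonging to the added unit vectors vanish. $\square$

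We first prove the upper bound. It combines lexicographic perturbation with a quantitative form of the known stability of bounded solution sets under regularization [4, 8].

**Theorem 3.3.** *Let $M$ be a rational $P_0$-matrix, let $q$ be rational, and let Assumption 3.1 hold. Then a feasible basis exists, and it can be found in polynomial time from the solution of one $P$-LCP of order $n$.*

*Proof.* Take integer data, and let $\Lambda\geq 1$ be an integer of polynomial length bounding the absolute values of all minors of $(M,q)$. Each set $\{v\ge0:E_Bv=q\}$ is bounded. Cramer's rule, applied to its vertices, gives

$$\|x\|_\infty\le\Lambda\quad\text{on } S. \tag{3.1}$$

Put

$$\delta:=\frac1{4(n+1)\Lambda},\qquad \varepsilon:=\frac{\delta^{n+1}}{\Lambda+1},\qquad p:=(\delta,\delta^2,\dots,\delta^n).$$

Fix any solution $\bar x$. For $\theta\in[0,1]$, let $x^\theta$ solve

$$\text{LCP}\big(M+\varepsilon I,\ q+\theta p-(1-\theta)\varepsilon\bar x\big).$$

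The path $x^\theta$ is continuous and $x^0=\bar x$. Moreover, $x^\theta$ solves LCP$(M,f^\theta)$ with

$$f^\theta:=q+\theta p+\varepsilon\big(x^\theta-(1-\theta)\bar x\big).$$

Whenever $\|x^\theta\|_\infty\le\Lambda+1$, we have

$$\|f^\theta-q\|_\infty\le2\delta<\frac1{(n+1)\Lambda}. \tag{3.2}$$

Suppose that $\|x^\theta\|_\infty=x_i^\theta=\Lambda+1$ for some $\theta$ and $i$, and let $B$ be the support of $x^\theta$. Apply Lemma 3.2 to $E_B$ with the row $e_i^T$ appended, and to $f=(q,\Lambda+1)$. This produces a solution of (1.1) with $x_i=\Lambda+1$, contrary to (3.1). By continuity, $\|x^1\|_\infty<\Lambda+1$.

Now let $B$ be the support of $x^1$, so that $f^1=E_Bv$ with $v\ge0$. If $E_B$ were singular, Cramer's rule would give an integer vector $h\neq0$ with $h^TE_B=0$ and $\|h\|_\infty\le\Lambda$. Then

$$0=h^Tf^1=\Big(h^Tq+\sum_{i=1}^nh_i\delta^i\Big)+\varepsilon h^Tx^1.$$

Let $j\in\{0,\dots,n\}$ be the degree of the first nonzero term in the parentheses. This term has absolute value at least $\delta^j$. The later terms contribute at most $n\Lambda\delta^{j+1}\le\delta^j/4$, and $|\varepsilon h^Tx^1|\le n\Lambda\delta^{n+1}\le\delta^j/4$. This is a contradiction.

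Thus $E_B$ is nonsingular, and $B$ is feasible by (3.2) and Lemma 3.2. Finally, $x^1$ is the solution of LCP$(M+\varepsilon I,q+p)$, whose data have polynomial length and do not involve $\bar x$. $\square$

**Corollary 3.4.** *Fix $d\geq0$. Problem BI is solvable in polynomial time if $S$ is a polytope of dimension $d$ and $\bar w$ lies in its relative interior. In particular, this holds if the solution is unique.*

*Proof.* Here $S=\{w\ge0:\ y=Mx+q,\ w_j=0\text{ whenever }\bar w_j=0\}$. Its at most $\binom nd$ vertices can be listed in polynomial time. One of them is basic by Theorem 3.3. Lemma 2.1(iii) recognizes it, and Lemma 2.1(i) supplies the basis. $\square$

We turn to the lower bound. Let $A$ be an integer $P$-matrix of order $m$ and let $b$ be an integer vector. Let $\Lambda\ge1$ now be an integer of polynomial length bounding the absolute values of all minors of $(A,b)$. Set

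$$T:=3m^2\Lambda^2,\qquad U:=2T\Lambda,\qquad L:=2(m\Lambda+3)(U+1),$$

$$z=z(u):=(I-A)u-Tb,\qquad \pi(r):=\min\{U,r^+\}.$$

Since $|z_i|\le(m\Lambda+1)\|u\|_\infty+T\Lambda$, we have

$$|z_i(u)|+U<L/2\qquad\text{for }u\in[0,U+1]^m. \tag{3.3}$$

The equation $u=\pi(z(u))$, read componentwise, is a scaled and box-constrained form of LCP$(A,b)$. We build a convex relaxation of this equation which is tight, up to an error of $1$, at every basic solution.

The variables are $\xi=(s,t,u)\in R^{3m}$. For $i=1,\dots,m$, they are subject to the following affine bounds.

**Table 1.** The bounds defining $Q$

| Variable | Lower bounds | Upper bounds |
|---|---|---|
| $s_i$ | $0,\quad z_i$ | $L,\quad L+z_i$ |
| $t_i$ | $0,\quad U-z_i$ | $L,\quad L+U-z_i$ |
| $u_i$ | $0,\quad U-t_i,\quad z_i+t_i-L$ | $U+1,\quad s_i+1,\quad L+z_i-s_i+1$ |

Let $Q$ be the polytope of all $\xi$ satisfying these bounds. For a variable $\xi_\nu$, let $\underline g_\nu(\xi)$ be the largest of its lower bounds and $\overline g_\nu(\xi)$ the smallest of its upper bounds.

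Apart from $\xi\ge0$, the table contains $11m$ bounds $g_j(\xi)$. Let $o(j)$ be the index of the variable in whose row $g_j$ stands; we call it the *owner* of $j$. Put $\sigma_j=1$ for an upper bound and $\sigma_j=-1$ for a lower bound. Define integer matrices $G,C$ of size $11m\times3m$ and an integer vector $h$ by

$$(h-G\xi)_j=\sigma_j\big(g_j(\xi)-\xi_{o(j)}\big),\qquad (C\xi)_j=\sigma_j\xi_{o(j)}.$$

Our LCP has order $14m$ and is given by

$$x=\begin{pmatrix}\xi\\ \lambda\end{pmatrix},\qquad M=\begin{pmatrix}0&C^T\\-G&0\end{pmatrix},\qquad q=\begin{pmatrix}0\\h\end{pmatrix}. \tag{3.4}$$

With $G$ in place of $C$, these would be the optimality conditions of a linear program with zero objective. In (3.4), each multiplier acts only on the owner of its constraint.

**Lemma 3.5.** *Every nonzero principal minor of the matrix $M$ in (3.4) is a principal minor of $A$, possibly the empty one. Hence $M$ is a $P_0$-matrix.*

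*Proof.* Consider a set $K$ of variables $\xi_\nu$ and a set $J$ of multipliers. The corresponding minor vanishes unless $|J|=|K|$, in which case it equals

$$\det C_{JK}\,\det G_{JK}=\det\big((C_{JK})^TG_{JK}\big).$$

The first factor vanishes unless

$$o\text{ maps }J\text{ bijectively onto }K. \tag{3.5}$$

Assume (3.5). For $\nu\in K$ select the bound in $J$ owned by $\nu$, and for $\nu\notin K$ select the bound $0$. Let $W$ be the matrix of order $3m$ whose row $\nu$ is the linear part of $\xi_\nu$ minus the selected bound. Then $W_{KK}=(C_{JK})^TG_{JK}$, and row $\nu$ is $e_\nu^T$ for $\nu\notin K$. So the minor is $\det W$.

Write $\ell_i:=((I-A)u)_i$. As linear forms, the rows of $W$ for $s_i$ and $t_i$ are

$$s_i-\alpha_i\ell_i,\qquad t_i+\beta_i\ell_i,\qquad\text{with }\alpha_i,\beta_i\in\{0,1\}.$$

The row for $u_i$ is one of

$$u_i,\qquad u_i-s_i,\qquad u_i+s_i-\ell_i,\qquad u_i+t_i,\qquad u_i-t_i-\ell_i.$$

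Eliminating $s_i$ and $t_i$ turns it into $u_i-\gamma_i\ell_i$, where $\gamma_i$ is, respectively,

$$0,\qquad\alpha_i,\qquad1-\alpha_i,\qquad\beta_i,\qquad1-\beta_i.$$

The resulting matrix is block triangular. With $\Gamma=\mathrm{diag}(\gamma_i)$, we obtain $\det W=\det(I-\Gamma+\Gamma A)$. Since $\gamma\in\{0,1\}^m$, this is the principal minor of $A$ on $\{i:\gamma_i=1\}$. $\square$

**Lemma 3.6.** *The solution set of (3.4) is the polytope*

$$S=\big\{(x,y):\ x=(\xi,0),\ y=(0,h-G\xi),\ \xi\in Q\big\}. \tag{3.6}$$

*The point $\bar w$ given by $s=t=(L/2)e$ and $u=(U/2)e$ is a strictly complementary solution.*

*Proof.* We first show that

$$\underline g_\nu(\xi)<\overline g_\nu(\xi)\qquad\text{for all }\xi\in Q\text{ and all }\nu. \tag{3.7}$$

For $s_i$ and $t_i$ the differences are $L-|z_i|$ and $L-|U-z_i|$, which are positive by (3.3). To treat $u_i$, put

$$s_i':=L+z_i-s_i,\qquad t_i':=L+U-z_i-t_i.$$

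The first two rows of Table 1 say precisely that

$$\min\{s_i,s_i'\}\ge z_i^+,\qquad\min\{t_i,t_i'\}\ge(U-z_i)^+. \tag{3.8}$$

Using $U-\pi(U-r)=\pi(r)$, we obtain

$$\begin{aligned}
\overline g_{u_i}&=1+\min\{U,s_i,s_i'\}\ge\pi(z_i)+1,\\
\underline g_{u_i}&=U-\min\{U,t_i,t_i'\}\le\pi(z_i).
\end{aligned} \tag{3.9}$$

This proves (3.7).

Every point in (3.6) is a solution. Conversely, let $(\xi,\lambda)$ be a solution. Then $\xi\in Q$. The entry $(C^T\lambda)_\nu$ is the sum of the upper multipliers owned by $\nu$ minus the sum of its lower multipliers.

Suppose that one of these upper multipliers is positive. Then $\xi_\nu=\overline g_\nu>\underline g_\nu\ge0$. By complementarity, the lower multipliers owned by $\nu$ vanish, and so does $(C^T\lambda)_\nu$. This is a contradiction. Hence all upper multipliers vanish, and $C^T\lambda\ge0$ forces $\lambda=0$.

Finally, (3.3) shows that all bounds of Table 1 hold strictly at $\bar w$. $\square$

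**Lemma 3.7.** *Let $\xi=(s,t,u)$ belong to any basic solution of (3.4), and put $B:=\{i:z_i(u)>0\}$. Then $B$ is a feasible basis of LCP$(A,b)$.*

*Proof.* A feasible basis $(K,J)$ of (3.4) satisfies (3.5). Thus each $\xi_\nu$ equals one of its own bounds: the bound $0$ if $\nu\notin K$, and a bound in $J$ otherwise. As $\xi\in Q$, it follows that $\xi_\nu\in\{\underline g_\nu,\overline g_\nu\}$ for every $\nu$.

For $s_i$, this means $s_i=z_i^+$ or $s_i'=z_i^+$. For $t_i$, it means $t_i=(U-z_i)^+$ or $t_i'=(U-z_i)^+$. So equality holds in (3.8), and therefore in (3.9). Consequently

$$u=v+\eta,\qquad v:=\pi(z(u)),\qquad\eta\in\{0,1\}^m.$$

With $b':=Tb+(A-I)\eta$, this reads

$$v=\pi(v-Av-b'),\qquad\text{where }\ \|b'-Tb\|_\infty\le2m\Lambda. \tag{3.10}$$

Let $v'$ solve LCP$(A,b')$. Cramer's rule on its support gives

$$\|v'\|_\infty\le T\Lambda+2m^2\Lambda^2\le U.$$

Hence $v'$ also satisfies the equation in (3.10). If $v_i>v_i'$, then $v_i>0$ and $v_i'<U$, so

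$$(Av+b')_i\le0\le(Av'+b')_i.$$

The case $v_i<v_i'$ is symmetric. Thus $(v-v')_i(A(v-v'))_i\le0$ for all $i$, and $v=v'$ because $A$ is a $P$-matrix.

It follows that $v/T$, whose support is $B$, solves LCP$(A,b'/T)$. Moreover,

$$\|b'/T-b\|_\infty\le\frac2{3m\Lambda}.$$

By Lemma 3.2, LCP$(A,b)$ has a solution with $y_i=0$ on $B$ and $x_i=0$ off $B$. Since $\det A_{BB}>0$, the set $B$ is a feasible basis. $\square$

We can now state the main result.

**Theorem 3.8.** *From any rational $P$-LCP of order $m$, one can construct in polynomial time a $P_0$-LCP of order $14m$, a strictly complementary solution $\bar w$, and a system of linear equations and inequalities, such that*

(i) *the solution set is a polytope and is described by this system;*

(ii) *every feasible basis, and hence every exact Newton step with rational $V_a$, yields the solution of the $P$-LCP in polynomial time.*

*Consequently, Problem BI under Assumption 3.1 is polynomially equivalent to the $P$-LCP, and it remains so when $S$ is a polytope given with the input.*

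*Proof.* The data (3.4) have polynomial length. Lemmas 3.5 and 3.6 give the $P_0$-property, the point $\bar w$ and (i). Lemmas 3.7 and 2.1(i) give (ii). The reduction in the opposite direction is Theorem 3.3. $\square$

## 4. Further Examples

Theorem 3.8 shows that the fixed dimension in Corollary 3.4 cannot be dropped, unless the $P$-LCP is polynomial. We now examine convexity and boundedness.

**Example 4.1.** Let $A$ be a $P$-matrix of order $m$, and let $c,d\in R^m$ with $c>0$. For $x=(x_1,x_2,x_3,x_4,\zeta)\in R^{m+4}$, define

$$\begin{aligned}
y_1&=y_2=x_1+x_2-10,\\
y_3&=x_1+x_3-4,\qquad y_4=x_2+x_4-4,\\
y_\zeta&=A\zeta+c+(x_3+x_4)d.
\end{aligned} \tag{4.1}$$

This places two copies of the usual parametric pivoting path [3] inside one solution set. Let $\bar w$ be the point with $x=(5,5,0,0,0)$ and $y$ given by (4.1).

**Theorem 4.1.** (i) *Problem (4.1) is a $P_0$-LCP whose solution set is a polygonal arc, and $\bar w$ is a strictly complementary solution. Only the endpoints of the arc can be basic.*

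(ii) *Problem BI on these instances is polynomially equivalent to the $P$-LCP.*

(iii) *Run Algorithm 2.1 of [9] on (4.1), with $x^0$ a multiple of $e$ and with one fixed value of $a_i$ for all ties $x_i=y_i$. Then it never stops at Step 2, and its iterates reach $\bar w$ or converge to it.*

*Proof.* The matrix is block lower triangular, with diagonal blocks $\begin{pmatrix}1&1\\1&1\end{pmatrix}$, $I$ and $A$. Hence it is a $P_0$-matrix. The solutions are given by

$$x_1\in[0,10],\quad x_2=10-x_1,\quad x_3=(4-x_1)^+,\quad x_4=(4-x_2)^+,$$

with $\zeta$ the solution of LCP$(A,c+(x_3+x_4)d)$. They form a polygonal arc. At $\bar w$ we have $y=(0,0,1,1,c)$. The first two rows of the matrix coincide, so a feasible basis omits $1$ or $2$. Its basic solution is then an endpoint, where $x_3+x_4=4$. This proves (i).

For (ii), take $c=4e$ and $d=b-e$. At either endpoint, $\zeta/4$ solves LCP$(A,b)$. The opposite reduction is Theorem 3.3.

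For (iii), exchange the indices $1,2$ and simultaneously the indices $3,4$. This preserves the data and the starting point. Both Newton systems of the algorithm treat all indices alike and are used only when uniquely solvable. Hence all iterates and trial points are invariant under the exchange. The only invariant solution is $\bar w$, which is not basic, so no step is exact.

By [9, Theorem 3.4(ii)], if $M$ is a $P_0$-matrix, Assumption 3.1 holds and no iterate lies in $S$, then the iterates are bounded and all their accumulation points lie in $S$. Here every such point must be $\bar w$. $\square$

The next example gives an unconditional bound. Doubling constructions for the LCP go back to Murty [14]. Counting the oscillations of an iterated tent map is also a known device; see [15].

**Example 4.2.** In (4.1), let $\zeta=(\alpha_1,\beta_1,\dots,\alpha_k,\beta_k)$, write $\beta_0:=x_3+x_4$, and take as the last block

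$$y_{\alpha_j}=\alpha_j-\beta_{j-1}+2,\qquad y_{\beta_j}=\beta_j-4\beta_{j-1}+8\alpha_j+4,\qquad j=1,\dots,k.$$

Here $A$ is unit lower triangular and $c>0$. The order is $2k+4$, and the data are integers of absolute value at most $10$.

**Theorem 4.2.** *In Example 4.2, consider a polygonal path from $\bar w$ to a point at which some Newton step is exact. If $\|F(w)\|_\infty\le1/18$ along the whole path, then the path has at least $2^k$ segments.*

*Proof.* Put $r=1/18$. If a row has the form $(Mx+q)_i=x_i-\ell(x)$, then along the path

$$|x_i-\ell(x)^+|=|\min\{x_i,(Mx+q)_i\}|\le2r.$$

Applying this to $\alpha_j$ and $\beta_j$ gives

$$|\beta_j-\psi(\beta_{j-1})|\le18r=1,\qquad\psi(\beta):=(4-4|\beta-2|)^+. \tag{4.2}$$

At the start of the path, $\beta_0=0$. At its end, the exact step leads to an endpoint of the arc, say the one with $\hat x_2=10$. By (2.3), $a_2=0$. Since the first two rows of $M$ coincide, nonsingularity requires $a_1>0$. Thus $x_1\le y_1$ at the end of the path, so $|x_1|\le r$. Therefore $x_3\ge4-3r$ and $x_4\ge-r$, which gives $\beta_0\ge3$.

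We claim that there are $2^j+1$ successive points of the path at which $\beta_j$ is alternately at most $1$ and at least $3$. This has just been shown for $j=0$. Suppose it holds for $j-1$. At the chosen points $\psi(\beta_{j-1})=0$, so $\beta_j\le1$ by (4.2). Between any two consecutive ones there is a point with $\beta_{j-1}=2$, and there $\beta_j\ge3$. The claim follows.

Since $\beta_k$ is monotone on each segment, at least $2^k$ segments are needed. $\square$

This is a bound on paths only. The instance itself can be solved by substitution.

**Example 4.3.** Let $H$ be a $0$-$1$ matrix with three ones in each row. Deciding whether $Ht=e$ has a $0$-$1$ solution is NP-complete; this is one-in-three satisfiability without negations [7, Problem LO4]. In the spirit of the reductions in [2, 11], define

$$x=(t,\lambda,\rho,\rho'),\qquad y=(\lambda,\ e-t,\ e-Ht,\ Ht-e). \tag{4.3}$$

**Theorem 4.3.** *Without Assumption 3.1, deciding whether a $P_0$-LCP has a feasible basis is NP-complete. This holds even if the entries of $M$ and $q$ lie in $\{0,\pm1\}$, $S$ is a known convex polyhedron, and a strictly complementary solution is given.*

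*Proof.* A feasible basis can be checked in polynomial time.

The matrix of (4.3) is block lower triangular, with a skew-symmetric block and a zero block on the diagonal. Hence it is a $P_0$-matrix. In a solution, $\lambda_i>0$ would force both $t_i=0$ and $t_i=1$. Thus $S$ is described by

$$\lambda=0,\qquad0\le t\le e,\qquad Ht=e,\qquad\rho,\rho'\ge0.$$

The choice $t=e/3$, $\rho=\rho'=e$ is strictly complementary.

A nonsingular principal submatrix contains no index of $\rho$ or $\rho'$, and it contains the index of $t_i$ exactly when it contains that of $\lambda_i$. So $t$ is a $0$-$1$ vector at every basic solution. Conversely, if a $0$-$1$ vector $t$ satisfies $Ht=e$, then the indices of $t_i$ and $\lambda_i$ with $t_i=1$ form a feasible basis. $\square$

Table 2 collects the results.

**Table 2.** Finding a feasible basis of a $P_0$-LCP from an exact solution

| Hypothesis | Complexity | Source |
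|---|---|---|
| $M$ sufficient | strongly polynomial | [1] |
| $S$ a polytope of fixed dimension, $\bar w$ in its relative interior | polynomial | Corollary 3.4 |
| $S$ a known polytope | equivalent to the $P$-LCP | Theorem 3.8 |
| $S$ an arc | equivalent to the $P$-LCP | Theorems 3.3, 4.1 |
| $S$ bounded | equivalent to the $P$-LCP | Theorem 3.8 |
| $S$ a known unbounded polyhedron | existence is NP-complete | Theorem 4.3 |

The two assumptions of [9, Theorem 3.6] therefore play different roles.

- Boundedness guarantees that an exact Newton step exists somewhere. Without it, even this existence question is NP-complete.
- Nonsingularity guarantees that such a step is available as soon as a solution is known. Without it, knowing the entire solution set can leave a task as hard as solving a $P$-LCP from the beginning.
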